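# Annealing limits via shell averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\nu_t$ have density proportional to $f^{1/t}$ with respect to a fixed probability measure. Generalizing a theorem of Pincus, Evans (1991) showed that the $\nu_t$-mean of $g$ converges as $t\downarrow0$ if the conditional mean of $g$ given $f$ is continuous at the maximum of $f$. We replace this sufficient condition by a necessary and sufficient one, stated in terms of averages over shells between level sets of $f$. Besides integrability, we assume only that the conditional mean is bounded on one side near the maximum. The space and the distribution of $f$ are arbitrary, except that we set aside the cases in which convergence in total variation is immediate. Under the same assumptions, convergence passes from the powers of $f$ to all increasing weights that are log-convex in $\log f$ and concentrate at the maximum. A uniform error $\varepsilon$ for the powers gives an error $O(1/\log\log(1/\varepsilon))$ for the weights built from them, and this order is best possible.

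*Key words and phrases.* Annealing, Gibbs measure, Pincus' theorem, Tauberian theorem, log-convex weight.

## 1. Introduction

Let $\mu_I$ be a probability measure on a measurable space $X$, and let $f\ge0$ be measurable and not almost everywhere zero. We study

$$E_{\nu_t}[g]=\frac{\int g f^{1/t}\,d\mu_I}{\int f^{1/t}\,d\mu_I}\tag{1}$$

as the temperature $t$ is lowered. Pincus (1968) used limits of this kind to locate a unique global maximizer. Evans (1991, Theorem 5) allowed an arbitrary set of maximizers. He proved that (1) tends to $G_g(f^*)$ if $G_g(s)=E[g\mid f=s]$ is continuous at the maximum value $f^*$. (His proof uses that $f^*$ is also the essential supremum, and we read the theorem in that way.) This condition is far from necessary. Our purpose is to find the exact one.

Other work on (1) obtains sufficient conditions from the shape of $f$ near its maximizers. Hwang (1980) treats nondegenerate manifolds of maximizers. Various degenerate cases are covered by Athreya and Hwang (2010), Bras (2022) and De Bortoli and Desolneux (2021). See also Larsson (2026) for real-analytic potentials and Mildner (2026) for a well-separated optimum in a general space. These results identify the limit explicitly, which a criterion as general as ours cannot be expected to do.

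Necessary conditions belong to Tauberian theory, since (1) is a ratio of Laplace transforms. The theorems of Karamata, Korenblum, Feller, and Stadtmüller and Trautner relate such a ratio to conditioning on $\{f\ge s\}$, under regular or dominated variation assumptions; see Bingham, Goldie and Teugels (1987) and Korevaar (2004). For the Borel method, moving averages take the place of conditioning; see Bingham (1981). Closest to our setting is the work on general power series and Dirichlet series methods by Kratz and Stadtmüller (1989), Kiesel and Stadtmüller (1991) and Borwein, Kratz and Stadtmüller (2001). It gives $o$-Tauberian theorems for arbitrary weights, and $O$-Tauberian and one-sided theorems for sufficiently regular weights. We know of no earlier characterization that dispenses with regularity of the distribution of $f$.

Our main result, Theorem 4, is such a characterization, valid when $G_g$ is bounded on one side near the top. It covers every bounded $g$, and so decides weak convergence of $\nu_t$. It also allows unbounded $f$. Section 2 constructs from the family $\{\nu_t\}$ the weight and the length scale in which the criterion is stated. Section 3 proves the underlying inequality, whose constant is absolute. Section 4 contains the criterion and a converse to Evans' theorem under an oscillation condition. In Section 5 we show that the inequality has the right order, determine which transformations of $f$ preserve annealing limits, and give examples.

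## 2. The envelope of the chain

We write $\rho(\phi)=\int\phi\,d\rho$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

The set $\{f=0\}$ plays no part in (1), so we assume $f>0$. Let $m$ be the law of $Y=\log f$ under $\mu_I$, and let $y^*=\operatorname{ess\,sup}Y$. Put

$$Z(\beta)=\int e^{\beta y}m(dy),\qquad \beta^*=\sup\{\beta\ge0:Z(\beta)<\infty\},\qquad p_\beta(y)=\frac{e^{\beta y}}{Z(\beta)}.$$

We suppose $\beta^*>0$, so that $\nu_t$ exists for some $t$, and we let $\beta=1/t$ increase to $\beta^*$. If $m$ has an atom at $y^*$, then $\nu_t$ tends in total variation to $\mu_I(\,\cdot\mid Y=y^*)$ by dominated convergence. If $\beta^*$ and $Z(\beta^*)$ are finite, it tends in the same way to $\nu_{1/\beta^*}$. **From now on we assume that one of the two remaining cases holds:**

- the bounded case: $y^*<\infty$ and $m(\{y^*\})=0$, so that $\beta^*=\infty$;
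- the unbounded case: $y^*=\infty$ and $Z(\beta)\to\infty$ as $\beta\uparrow\beta^*$.

We always assume $\int|g|f^\beta d\mu_I<\infty$ for $0\le\beta<\beta^*$. For bounded $f$ this just says that $g$ is integrable. Put $G(y)=E[g\mid Y=y]$, and let $E_\beta$ denote expectation under $p_\beta m$. Then (1) equals $E_\beta G$.

For each $y<y^*$ we have $p_\beta(y)\to0$ as $\beta\uparrow\beta^*$. This is clear if $\beta^*<\infty$. Otherwise use $Z(\beta)\ge e^{\beta y'}m([y',y^*))$ with $y<y'<y^*$. Consequently

$$E_\beta[1+|G|;\,Y\le y]\le p_\beta(y)\,m(1+|G|)\to0.\tag{2}$$

For $y<y^*$, the function $\beta\mapsto\log p_\beta(y)$ is continuous and strictly concave on $[0,\beta^*)$, and tends to $-\infty$ at the right end. It has a unique maximizer $\hat\beta(y)$, which is nondecreasing in $y$. For $\beta>0$ the mean $y_\beta=E_\beta Y$ satisfies $\hat\beta(y_\beta)=\beta$. It is continuous in $\beta$ and increases to $y^*$. Define

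$$w(y)=\sup_{0\le\beta<\beta^*}p_\beta(y),\qquad S(dy)=w(y)\,m(dy),\qquad D_\beta(y)=\log\frac{w(y)}{p_\beta(y)}.$$

Thus $w\ge1$ is the least function dominating every density in the chain, and $D_\beta\ge0$ is convex. The envelope $w$ is familiar from Shtarkov (1987), and its reciprocal corresponds to the quantity $\Delta_n$ of Kratz and Stadtmüller (1989).

The second ingredient is the likelihood interval

$$J(y)=\{\beta\in[0,\beta^*):D_\beta(y)\le1\}.$$

It is compact. Let $\ell(y)>0$ be its length and $b(y)$ its left endpoint. The next lemma shows that $1/\ell(y)$ is the natural unit of length at level $y$.

**LEMMA 1.** (i) *Let $u<y^*$, $0\le h\le1$ and $|y-u|\le h/\ell(u)$. Then $y<y^*$, $D_{\hat\beta(u)}(y)\le h$, and for all $\beta$*

$$|D_\beta(y)-D_\beta(u)|\le h\,(2+D_\beta(u)).\tag{3}$$

*If $h\le1/2$, then also $\ell(y)\le8\ell(u)$.*

(ii) *The function $b$ is nondecreasing. As $u\uparrow y^*$, we have $b(u)\to\beta^*$ and $u-1/\ell(u)\to y^*$.*

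(iii) *Let $\rho$ be a positive measure on $(-\infty,y^*)$ with $\rho(p_\gamma)\le M$ for all $\gamma\in[0,\beta^*)$. For $0<\beta<\beta^*$, $a>0$ and $0<h\le1/2$,*

$$\rho\big(p_\beta1_{\{D_\beta\ge a\}}\big)\le2Me^{-a},\qquad \rho\big(p_\beta(e^{hD_\beta}-1)\big)\le4Mh.$$

PROOF. (i) Write $\hat\beta=\hat\beta(u)$. Convexity of $\beta\mapsto D_\beta(u)$ gives

$$|\beta-\hat\beta|\le\ell(u)\max\{1,D_\beta(u)\}.\tag{4}$$

Hence

$$\log\frac{p_\beta(y)}{p_{\hat\beta}(y)}=-D_\beta(u)+(\beta-\hat\beta)(y-u)\le h.$$

In the bounded case $p_\beta(y^*)\to\infty$, so this forces $y<y^*$. Taking the supremum over $\beta$ gives $D_{\hat\beta}(y)\le h$. Now (3) follows from (4) and

$$D_\beta(y)-D_\beta(u)=D_{\hat\beta}(y)-(\beta-\hat\beta)(y-u).$$

If $h\le1/2$ and $\beta\in J(y)$, then (3) gives $D_\beta(u)\le4$, so $|\beta-\hat\beta|\le4\ell(u)$.

(ii) If $\beta<b(u)$ and $v>u$, then

$$D_\beta(v)\ge\log\big(p_{\hat\beta(u)}(v)/p_\beta(v)\big)\ge D_\beta(u)>1.$$

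Thus $b$ is nondecreasing. For $\beta_0<\beta^*$ we have $\inf_{\beta\le\beta_0}D_\beta(u)\to\infty$ as $u\uparrow y^*$. In the bounded case this holds because $w(u)\to\infty$. In the unbounded case, compare $p_\beta$ with $p_\gamma$ for a fixed $\gamma\in(\beta_0,\beta^*)$. So $b(u)\to\beta^*$.

Finally, fix $y_0<y^*$. If $u-1/\ell(u)\le y_0\le u$, then (i) gives $1\le w(y_0)\le e\,p_{\hat\beta(u)}(y_0)$. This is false for $u$ near $y^*$.

(iii) The convex function $D_\beta$ vanishes at $y_\beta$ and tends to infinity at both ends of $(-\infty,y^*)$. So $\{D_\beta<a\}=(u,v)$ with $\hat\beta(u)\le\beta\le\hat\beta(v)$. We have $p_\beta\le e^{-a}p_{\hat\beta(v)}$ on $[v,y^*)$ and $p_\beta\le e^{-a}p_{\hat\beta(u)}$ on $(-\infty,u]$. This proves the first bound. Integrating it against $he^{ha}\,da$ proves the second. □

## 3. An inequality for log-convex weights

Fix an interval $\mathcal B\subset[0,\beta^*)$. In this section a *monomial* is a function $ae^{\beta y}$ with $a>0$ and $\beta\in\mathcal B$, that is, a multiple of a power of $f$. Let $0<\varepsilon\le1$, and let $\sigma$ be a signed measure such that

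$$|\sigma|(P)\le m(P),\qquad|\sigma(P)|\le\varepsilon\,m(P)\qquad\text{for every monomial }P.\tag{5}$$

Put

$$\delta=\delta(\varepsilon)=\frac1{\log\log(e^e+1/\varepsilon)}.$$

We first treat two monomials. The proof continues a Laplace transform off the real axis, a standard device in Tauberian theory; see Korevaar (2004).

**LEMMA 2.** *Assume* (5). *Let $P,Q$ be monomials with different exponents, and put $s=\log(Q/P)$ and $N=m(P+Q)$. Let $R\ge1$. Suppose $\psi$ is continuous on $\mathbb R$ and constant on each of $(-\infty,-R]$ and $[R,\infty)$, and that $\psi''$ is a measure of finite total variation $\|\psi''\|$. Then*

$$|\sigma(P\psi(s))|\le C\delta N\big(|\psi(-R)|+R\|\psi''\|\big).$$

PROOF. Replacing $Q$ by $P^{1-1/R}Q^{1/R}$ replaces $s$ by $s/R$ and at most doubles $N$. So we may take $R=1$.

The function $F(z)=\sigma(Pe^{zs})$ is continuous on $0\le\operatorname{Re}z\le1$ and analytic inside. For $0\le\lambda\le1$, $Pe^{\lambda s}$ is a monomial bounded by $P+Q$. Hence $|F|\le N$ on the strip and $|F|\le\varepsilon N$ on $[0,1]$. Put $\Lambda=\log(1/\varepsilon)$. On each half-strip $\pm\xi>0$, the function

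$$\log\frac{|F(\lambda+i\xi)|}{N}+\Lambda e^{-\pi|\xi|}\sin\pi\lambda$$

is subharmonic, bounded above, and nonpositive on the boundary. By the Phragmén–Lindelöf principle,

$$|F(\tfrac12+i\xi)|\le N\exp(-\Lambda e^{-\pi|\xi|}).$$

With $z=\frac12+i\xi$ we have $(s-a)_+=(2\pi)^{-1}\int e^{z(s-a)}z^{-2}\,d\xi$. For $|a|\le1$, Fubini's theorem gives

$$|\sigma(P\,(s-a)_+)|\le CN\int\frac{\exp(-\Lambda e^{-\pi|\xi|})}{1+\xi^2}\,d\xi\le C\delta N.$$

The last step is trivial for $\Lambda\le e$. For $\Lambda>e$, splitting at $|\xi|=(\log\Lambda)/2\pi$ bounds the integral by $C(e^{-\sqrt\Lambda}+1/\log\Lambda)$. To finish, write $\psi(s)=\psi(-1)+\int(s-a)_+\,\psi''(da)$ and use $\varepsilon\le C\delta$. □

The second step of the next proof selects a sparse family of tangents to a convex function. This idea comes from the approximation of log-convex functions by power series up to a constant factor; see Clunie and Kővári (1968) and Abakumov and Doubtsov (2015).

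**THEOREM 3.** *Assume* (5). *If $\Phi$ is a pointwise supremum of monomials and $m(\Phi)<\infty$, then*

$$|\sigma|(\Phi)\le C\,m(\Phi),\qquad|\sigma(\Phi)|\le C\,\delta(\varepsilon)\,m(\Phi).$$

PROOF. A countable subfamily has the same supremum. By monotone and dominated convergence we may therefore assume $\Phi=\max(P_1,\dots,P_n)$. After discarding redundant terms, the exponents increase strictly and there are points $z_1<\dots<z_n$ with $\Phi(z_i)=P_i(z_i)$. The case $n=1$ is (5).

For $i<k$ put $\Phi_{i,k}=\max(P_i,\dots,P_k)$. This function equals $P_i$ to the left of $z_i$, equals $\Phi$ on $[z_i,z_k]$, and equals $P_k$ to the right of $z_k$. Call $(i,k)$ *close* if $\Phi_{i,k}\le e\max(P_i,P_k)$. Consecutive indices are close.

*Step 1.* We show that a close pair satisfies

$$|\sigma(\Phi_{i,k})|\le C\delta\,m(P_i+P_k).\tag{6}$$

Use the notation of Lemma 2 with $P=P_i$ and $Q=P_k$. For $R>0$ let $\psi_R(s)=(s+R)_+-s_+$. The lemma gives

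$$|\sigma(P\psi_R(s))|\le C\delta N(1+R).\tag{7}$$

Since $\min(1,e^s)=\int_0^\infty\psi_R(s)e^{-R}dR$, it follows that $|\sigma(\min(P,Q))|\le C\delta N$.

Write $\Phi_{i,k}=Pe^{V(s)}$. The function $V$ is convex, has slopes in $[0,1]$, vanishes near $-\infty$, and satisfies $V(0)\le1$. Let $q(s)=\exp V(\min(s,0))$. This is convex on $(-\infty,0]$ and constant afterwards, so

$$q(s)=1+\int_0^\infty\psi_R(s)\,\kappa(dR),$$

where $\kappa\ge0$ is the reflection of the measure $q''$ restricted to $(-\infty,0)$. Here $\int\kappa(dR)=q'(0-)\le e$ and $\int R\,\kappa(dR)=q(0)-1\le e$. By (5) and (7), $|\sigma(Pq(s))|\le C\delta N$.

The function $Pq(s)$ equals $\Phi_{i,k}$ where $P\ge Q$, and equals $e^{V(0)}P$ elsewhere. Exchanging $P$ and $Q$ gives the same bound for the function that equals $\Phi_{i,k}$ where $Q\ge P$ and $e^{V(0)}Q$ elsewhere. The sum of these two functions is $\Phi_{i,k}+e^{V(0)}\min(P,Q)$, and (6) follows.

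*Step 2.* Put $i_0=1$, let $i_{j+1}$ be the largest $k$ for which $(i_j,k)$ is close, and stop at $i_r=n$. Write $A_j=P_{i_j}$ and $\zeta_j=z_{i_j}$. Checking on each interval determined by the $\zeta_j$, we find

$$\Phi=\sum_{j=0}^{r-1}\Phi_{i_j,i_{j+1}}-\sum_{j=1}^{r-1}A_j,\qquad\Phi\le e\sum_{j=0}^rA_j.\tag{8}$$

The pair $(i_j,i_{j+2})$ is not close, so $\Phi>e\max(A_j,A_{j+2})$ at some point of $(\zeta_j,\zeta_{j+2})$. The function $\log(\Phi/A_j)$ is convex with its minimum at $\zeta_j$. It therefore exceeds 1 at $\zeta_{j+2}$, where $\Phi=A_{j+2}$. Hence $A_j\le A_{j+2}/e$ on $[\zeta_{j+2},\infty)$. In the same way, $A_{j+2}\le A_j/e$ on $(-\infty,\zeta_j]$.

Given $y$, group the indices by parity and by whether $\zeta_j\le y$. Each of the four groups is dominated by a geometric series, so

$$\sum_jA_j\le\frac4{1-e^{-1}}\,\Phi.\tag{9}$$

Both assertions now follow from (5), (6), (8) and (9). □

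## 4. The annealing limit

For $u\le v<y^*$ and $0<h\le1/2$, the *shell* $\chi_{u,v,h}$ is the continuous function that equals 1 on $[u,v]$, vanishes outside

$$[\,u-h/\ell(u),\ v+h/\ell(v)\,],$$

and is linear on the two remaining intervals.

A *log-convex weight* is a supremum $\Phi$ of functions $ae^{\beta y}$, with $a>0$ and $0\le\beta<\beta^*$, such that $m(\Phi)=1$. When $\beta^*=\infty$, these are exactly the nondecreasing log-convex $m$-densities on $(-\infty,y^*)$. A sequence of log-convex weights is *cooling* if $m(\Phi_n1_{(-\infty,y]})\to0$ for every $y<y^*$.

**THEOREM 4.** *Suppose that $G$ is bounded below, or bounded above, $m$-almost everywhere on some interval $(y_0,y^*)$. For $L\in\mathbb R$ the following are equivalent.*

(i) *$E_{\nu_t}[g]\to L$ as $1/t\uparrow\beta^*$ (for bounded $f$, as $t\downarrow0$).*

(ii) *For every $h\in(0,1/2]$,*

$$\sup_{u\le v<y^*}\frac{\left|\int(G-L)\chi_{u,v,h}\,dS\right|}{1+\int\chi_{u,v,h}\,dS}\longrightarrow0\qquad\text{as }u\uparrow y^*.\tag{10}$$

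(iii) *$m(G\Phi_n)\to L$ for every cooling sequence $\Phi_n$.*

*Moreover, suppose that $E_\beta|G-L|\le M$ and $|E_\beta G-L|\le\varepsilon M$ for $\beta_0\le\beta<\beta^*$, where $M>0$ and $0<\varepsilon\le1$. Then the supremum in* (10) *is at most $CM\delta(\varepsilon)/h$ whenever $b(u)\ge\beta_0$. Also*

$$|m(G\Phi)-L|\le CM\delta(\varepsilon)\tag{11}$$

*for every log-convex weight $\Phi$ formed with exponents in $[\beta_0,\beta^*)$.*

PROOF. *The estimates.* The measure $\sigma=(G-L)m/M$ satisfies (5) with $\mathcal B=[\beta_0,\beta^*)$, so (11) follows from Theorem 3.

Let $\chi=\chi_{u,v,h}$ with $b(u)\ge\beta_0$, and put

$$\Phi=\sup\{p_\beta:\hat\beta(u)\le\beta\le\hat\beta(v)\}.$$

This equals $w$ on $[u,v]$, equals $p_{\hat\beta(u)}$ to the left, and equals $p_{\hat\beta(v)}$ to the right. Hence $m(\Phi)\le2+S(\chi)$, and Theorem 3 gives $|\sigma(\Phi)|\le C\delta(1+S(\chi))$.

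It remains to estimate the two parts of $\Phi-\chi w$ on either side of $[u,v]$. Consider the right part. Put $P=p_{\hat\beta(v)}$ and $r=\ell(v)(y-v)$, and write $w/P=W(r)$. The part in question is $P$ times the function

$$0\quad(r\le0),\qquad1-(1-r/h)W(r)\quad(0\le r\le h),\qquad1\quad(r\ge h).\tag{12}$$

By Lemma 1(i), the convex function $W$ satisfies $W(0)=1\le W\le e$ on $[0,1]$. On $[0,1/2]$ its derivative is therefore nondecreasing with values in $[0,2e]$. So (12) is continuous, and its second derivative has total variation at most $C/h$.

Choose $\gamma\in J(v)$ with $|\gamma-\hat\beta(v)|=\ell(v)/2$, and put $Q=p_\gamma\,P(v)/p_\gamma(v)$. Then $\gamma\ge\beta_0$, $m(P+Q)\le1+e$ and $\log(Q/P)=\pm r/2$. Lemma 2 bounds the $\sigma$-integral of the right part by $C\delta/h$ in absolute value. The left part is treated in the same way at $u$. This proves the estimate for shells.

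*A reduction.* A cooling sequence satisfies $\Phi_n(y_0)\to0$. Indeed, choose $y_1<y^*$ with $m([y_0,y_1])>0$ and note that

$$\Phi_n(y_0)\,m([y_0,y_1])\le m(\Phi_n1_{(-\infty,y_1]}).$$

Together with (2) and Lemma 1(ii), this shows that replacing $G$ by a constant on $(-\infty,y_0]$ affects none of (i)–(iii). After changing sign and adding a constant if necessary, we may thus assume $G\ge0$.

*(i) implies (ii) and (iii).* The function $E_\beta G$ is bounded on compact subsets of $[0,\beta^*)$ and converges at $\beta^*$. Since $G\ge0$, we can choose one $M$ with $E_\beta|G-L|\le M$ for all $\beta$. By (i), we can make $\varepsilon$ arbitrarily small by taking $\beta_0$ near $\beta^*$. The estimate for shells and Lemma 1(ii) then give (ii).

For (iii), let $\Phi_n'$ be the supremum of those monomials defining $\Phi_n$ whose exponents are at least $\beta_0$, with $\Phi_n'=0$ if there are none. Every other monomial is at most $\Phi_n(y_0)(1+e^{\beta_0(y-y_0)})$. Hence $m\big((1+G)(\Phi_n-\Phi_n')\big)\to0$. Applying Theorem 3 to $\Phi_n'$ gives

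$$\limsup_n|m(G\Phi_n)-L|\le CM\delta(\varepsilon).$$

Now let $\beta_0\uparrow\beta^*$.

*(iii) implies (i).* Take $\Phi_n=p_{\beta_n}$ with $\beta_n\to\beta^*$.

*(ii) implies (i).* Fix $h\in(0,1/2]$, and choose $y_1<y^*$ so that the supremum in (10) is at most $h$ for $u\ge y_1$. Take $\beta>0$ with $y_\beta\ge y_1$. For $a>0$ write

$$\{y\in[y_1,y^*):D_\beta(y)\le a\}=[u_a,v_a],$$

and put

$$K=\int_0^\infty\chi_{u_a,v_a,h}\,e^{-a}\,da.$$

Then $K\ge e^{-D_\beta}$ on $[y_1,y^*)$. On the other hand, if $\chi_{u_a,v_a,h}(y)>0$, then (3) gives $D_\beta(y)\le a+h(2+a)$, and so $a\ge(1-h)D_\beta(y)-2h$. Therefore

$$p_\beta1_{[y_1,y^*)}\le Kw\le p_\beta\,e^{2h+hD_\beta}.\tag{13}$$

By (2) and Lemma 1(iii) with $\rho=m$, we have $1-o(1)\le S(K)\le1+Ch$ as $\beta\uparrow\beta^*$. Integrating the bound on the shells over $a$ gives $|S(GK)-LS(K)|\le h(1+S(K))$. Thus

$$|S(GK)-L|\le C(1+|L|)h+o(1).\tag{14}$$

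The left inequality in (13) and (2) give $E_\beta G\le S(GK)+o(1)$. As $h$ is arbitrary, $\limsup E_\beta G\le L$. In particular $M_1=\sup_\beta E_\beta G$ is finite. The right inequality in (13) and Lemma 1(iii) with $\rho=Gm$ now give

$$S(GK)\le e^{2h}(E_\beta G+4M_1h).$$

Using (14) and letting $h\downarrow0$, we obtain $\liminf E_\beta G\ge L$. □

If $G(y)\to L$ as $y\uparrow y^*$, then $G$ is bounded near $y^*$ and (10) is immediate from Lemma 1(ii). So Theorem 4, together with the remark on atoms in Section 2, contains Theorem 5 of Evans (1991). His Corollary 6 takes the following exact form.

**COROLLARY 5.** *Let $X$ be a metric space with its Borel sets, and let $\tau$ be a probability measure on $X$. Then $\nu_t\to_w\tau$ if and only if*

$$\frac{\chi_n(Y)\,w(Y)}{S(\chi_n)}\,\mu_I\ \to_w\ \tau$$

*for every sequence of shells $\chi_n=\chi_{u_n,v_n,h}$ with $h$ fixed, $u_n\to y^*$ and $\inf_nS(\chi_n)>0$. In that case $\Phi_n(Y)\mu_I\to_w\tau$ for every cooling sequence.*

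PROOF. Apply Theorem 4 to bounded continuous $g$, with $L=\tau(g)$. For a shell with $S(\chi)\le\eta$, the ratio in (10) is at most $2\eta\sup|g|$. For any other shell, $1+S(\chi)$ lies between $S(\chi)$ and $(1+1/\eta)S(\chi)$. □

Evans' hypothesis becomes necessary if $G$ oscillates slowly with respect to both $S$ and $\ell$. No bound on $G$ is assumed here.

**COROLLARY 6.** *Let $T\subset(-\infty,y^*)$ satisfy $m(T)=1$, and let $y_0<y^*$. Suppose that for all $y<z$ in $T\cap(y_0,y^*)$,*

$$|G(z)-G(y)|\le\omega\Big(\min\Big\{S((y,z]),\int_y^z\ell(r)\,dr\Big\}\Big),$$

*where $\omega\ge0$ is nondecreasing, $\omega(0+)=0$ and $\omega(a)\le K_0(1+a)$ for some constant $K_0$. Then $E_{\nu_t}[g]\to L$ if and only if $G(y)\to L$ as $y\uparrow y^*$ in $T$.*

PROOF. Only necessity remains to be proved. By Lemma 1(iii), $E_\beta D_\beta\le2$ and

$$S(\{D_\beta\le a\})=E_\beta[e^{D_\beta};\,D_\beta\le a]\le1+2a.$$

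Every $v\in T$ near $y^*$ equals $y_\beta$ for $\beta=\hat\beta(v)$. The interval between $v$ and $y$ lies in $\{D_\beta\le D_\beta(y)\}$. Hence

$$E_\beta\big[|G-G(v)|;\,Y>y_0\big]\le K_0\,E_\beta(2+2D_\beta)\le6K_0.$$

With (2) and the convergence of $E_\beta G$, this shows that $G$ is bounded on $T$ near $y^*$. So (10) holds.

The measure $S$ is finite on $(-\infty,y]$ for each $y<y^*$. Its total mass is infinite, since otherwise $1=m(p_\beta)\to0$ by dominated convergence. Fix $h\in(0,1/2]$, and for $v\in T$ near $y^*$ put

$$u=\sup\{y\le v:S([y,v])\ge h\}.$$

Then $S((u,v])\le h\le S([u,v])$, and $u\to y^*$ as $v\to y^*$.

By the definition of $u$, there is $u'\in T\cap[u,v]$ with $u'-u\le h/\ell(u)$. On $T\cap[u,v]$ we have $|G-G(v)|\le\omega(h)$. Compare points on the two sloping sides of $\chi_{u,v,h}$ with $u'$ and $v$ respectively, using the bound on $\ell$ in Lemma 1(i). This gives $|G-G(v)|\le2\omega(16h)$ at all points of $T$ in the support of the shell. Since the shell has mass at least $h$, (10) yields $\limsup|G(v)-L|\le2\omega(16h)$. Let $h\downarrow0$. □

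## 5. Comments on sharpness and examples

We first show that the iterated logarithm in (11) cannot be improved. The following device joins a sequence of examples into one.

**LEMMA 7.** *Let $U_1,U_2,\dots$ be disjoint compact intervals in $[-1,0)$, ordered from left to right and tending to $0$. For each $n$ and all large $B$, let $m_{n,B}$ be a probability measure on $U_n$, and let $\Phi_{n,B}$ be positive and nondecreasing on $[-1,0]$. Suppose that for $n\ge2$*

$$\Phi_{n,B}(\min U_n)/\Phi_{n,B}(\max U_{n-1})\to\infty\qquad\text{as }B\to\infty.$$

*Then we can choose $c_1,B_1,c_2,B_2,\dots$ in this order, with $0<c_n\le2^{-n}$ and each $B_n$ as large as we please, so that $m\propto\sum c_nm_{n,B_n}$ and $\Phi_n=\Phi_{n,B_n}$ satisfy*

$$m(\Phi_n1_{U_n^c})\le2^{1-n}\,m(\Phi_n1_{U_n}).$$

PROOF. Choose $c_n$ so that $c_n\Phi_k(0)\le2^{-n}c_k\Phi_k(\min U_k)$ for all $k<n$. Then choose $B_n$ so that $\Phi_n(\max U_{n-1})\le2^{-n}c_n\Phi_n(\min U_n)$. The intervals before $U_n$ contribute in total at most $2^{-n}m(\Phi_n1_{U_n})$, and so do those after it. □

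**THEOREM 8.** *There are a compact metric space $X$, a probability measure $\mu_I$, continuous functions $f>0$ and $g$ with $|g|\le1$, numbers $\beta_n\to\infty$, and a cooling sequence $\Phi_n$ formed with exponents at least $\beta_n$, such that for all large $n$*

$$\sup_{\beta\ge\beta_n}|E_\beta G|\le\varepsilon_n:=8\exp(-e^n/2),\qquad m(G\Phi_n)\ge c\,\delta(\varepsilon_n).$$

PROOF. The Gumbel density $q(y)=\exp(-y-e^{-y})$ satisfies

$$q(y)=\frac1{2\pi}\int e^{isy}\,\Gamma(1+is)\,ds,\qquad|\operatorname{Im}y|<\pi/2,$$

and $|\Gamma(1+is)|^2=\pi s/\sinh\pi s$. Put

$$H_n(u)=\Big(1-\frac{|u-2n|}n\Big)_+,\qquad k_n(s)=\frac1{2\pi}\int H_n(u)e^{-ius}du,\qquad\phi_n(s)=\Gamma(1+is)k_n(s).$$

The function $|k_n|$ is a Fejér kernel and has integral 1. So $\int e^{|s|}|\phi_n|\,ds\le C_0$ for an absolute constant $C_0$. For $|\lambda|\le1$ and real $\xi$,

$$\int e^{(\lambda+i\xi)s}\phi_n(s)\,ds=\int H_n(u)\,q(\xi-u-i\lambda)\,du.\tag{15}$$

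Since $\cos\lambda>1/2$, the modulus of (15) at $\xi=0$ is at most

$$\int_n^\infty\exp(u-e^u/2)\,du=2\exp(-e^n/2)=:\eta_n.$$

Integrating (15) at $\lambda=0$ against the Cauchy density gives

$$\int e^{-|s|}\phi_n(s)\,ds=\frac1\pi\iint\frac{H_n(u)q(y)}{1+(u+y)^2}\,dy\,du\ge\frac cn.$$

Let $\sigma_n$ have density $-\operatorname{Re}\phi_n$ on $[-R,R]$, where $R$ is chosen so that $\int_{|s|>R}e^{|s|}|\phi_n|\,ds\le\eta_n$. Since $e^{|s|}=e^s+e^{-s}-e^{-|s|}$, we have $\sigma_n(e^{|s|})\ge c/n-3\eta_n$. By continuity there is $\theta>0$ such that $|\sigma_n(e^{\lambda s})|\le3\eta_n$ for $|\lambda|\le1+\theta$.

Form $\rho_n$ by adding to $|\sigma_n|$ a unit mass at 0 and masses $e^{-R'}$ at $\pm R'$, where $R'>R$ and $C_0e^{-\theta(R'-R)}\le\eta_n$. Then $\rho_n(e^{|s|})\le C_0+3$. For $|\lambda|\ge1+\theta$,

$$|\sigma_n|(e^{\lambda s})\le C_0e^{(|\lambda|-1)R}\le\eta_n\,\rho_n(e^{\lambda s}).$$

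Thus $G_n=d\sigma_n/d\rho_n$ satisfies $|G_n|\le1$. Its mean under every exponential tilt of $\rho_n$ is at most $3\eta_n$ in absolute value. For large $n$, its mean under the tilt by $e^{|s|}$ is at least $c/n$.

Let $s_n$ be the increasing affine map of $U_n=[-2\cdot4^{-n},-4^{-n}]$ onto $[-R',R']$, and let $a_n$ be its slope. Transport $\rho_n$ and $G_n$ to $U_n$, and let $G=G_n$ there. Apply Lemma 7 with

$$m_{n,B}\propto e^{-By}\rho_n,\qquad\Phi_{n,B}(y)=\exp(By+|s_n(y)|).$$

This weight is the maximum of two monomials with exponents $B\pm a_n$. Take $\beta_n=B_n-a_n\ge n$ so large that

$$c_n^{-1}\exp\{-\beta_n(\min U_n-\max U_{n-1})\}\le\eta_n.$$

For $\beta\ge\beta_n$, the intervals before $U_n$ then have $p_\beta m$-probability at most $\eta_n$. Hence $|E_\beta G|\le4\eta_n=\varepsilon_n$. After normalization, the $\Phi_n$ form a cooling sequence with $m(G\Phi_n)\ge c/n$ for large $n$. Also $\delta(\varepsilon_n)\sim1/n$.

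Finally, take $X=[-1,0]\times\{-1,1\}$, $f(y,j)=e^y$, $g(y,j)=j$ and $\mu_I(dy\times\{j\})=\frac12(1+jG(y))\,m(dy)$. □

An increasing transformation of $f$ leaves its maximizers unchanged. We can now say which transformations also preserve annealing limits.

**THEOREM 9.** *Let $\psi$ be continuous and strictly increasing on $(-\infty,0]$. The following are equivalent.*

(i) *In every problem with $y^*=0$ and $g$ bounded, if* (1) *converges as $t\downarrow0$, then it converges to the same limit when $f$ is replaced by $\exp\psi(\log f)$.*

(ii) *$\psi$ is convex on $(-a,0)$ for some $a>0$.*

PROOF. Assume (ii). Replace $\psi$ to the left of $-a/2$ by a supporting line at that point. This does not affect the limit, since both tilted families concentrate on $(-a/2,0]$. For $\beta_n\to\infty$, the normalized weights $e^{\beta_n\psi}$ now form a cooling sequence, and Theorem 4 applies.

If (ii) fails, choose intervals $U_n=[y_n^-,y_n^+]$ as in Lemma 7, with interior points $y_n=\theta_ny_n^-+(1-\theta_n)y_n^+$ such that

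$$\gamma_n=\psi(y_n)-\theta_n\psi(y_n^-)-(1-\theta_n)\psi(y_n^+)>0.$$

Let $m_{n,B}$ give these three points masses proportional to $e^{-B\psi}$. Take $\Phi_{n,B}=e^{B\psi}$ and $B_n\ge n\max(1,1/\gamma_n)$. Let $X=[-1,0]$, $\mu_I=m$ and $f(y)=e^y$, and let $g$ be the indicator of $\{y_1,y_2,\dots\}$.

Under any exponential tilt, the mass at $y_n$ is $e^{-B_n\gamma_n}\le e^{-n}$ times a weighted geometric mean of the masses at $y_n^\pm$. So $E_\beta G\to0$. Under the tilt by $e^{B_n\psi}$ the three masses are equal, and by Lemma 7 the mean of $g$ tends to $1/3$. □

Taking $\psi(y)=e^y$ shows that, for bounded $f$ and $g$, convergence with Evans' weights $f^{1/t}$ implies convergence with Pincus' weights $e^{f/t}$.

Corollary 6 also has a consequence for summability. Let $A(x)=\sum a_nx^n$ have nonnegative coefficients, infinitely many of them positive, and radius of convergence $R\in(0,\infty]$. Suppose $A(x)\to\infty$ as $x\uparrow R$. Fix $x_0\in(0,R)$, and take $m(\{n\})\propto a_nx_0^n$ and $G(n)=s_n$. For large $n$ we have $S(\{n\})=a_n/\Delta_n$, where $\Delta_n=\inf_{0<x<R}A(x)x^{-n}$. It follows that

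$$s_n-s_{n-1}=O\Big(\min\Big\{\frac{a_n}{\Delta_n},\int_{n-1}^n\ell(y)\,dy\Big\}\Big)\tag{16}$$

is a Tauberian condition for every such power series method. For the Abel and Borel methods, (16) reduces to the classical conditions $O(1/n)$ and $O(n^{-1/2})$.

The scale $\ell$ cannot be left out. Let $a_n=4^k$ for $n\in\{4^k,4^k+1\}$, $k\ge1$, and let $a_n=0$ otherwise. Let $s_n=1$ for $n=4^k$ and $s_n=-1$ otherwise. The power series means equal $(1-x)/(1+x)$, which tends to 0. Evaluating $A$ at $x=\exp(-4^{-k})$ shows that $a_n/\Delta_n\ge c$ whenever $a_n>0$. So $s_n-s_{n-1}=O(a_n/\Delta_n)$, yet $s_n$ diverges. The same example shows that Theorem 4 would be false if the shells were replaced by indicators of the intervals $[u,v]$.

We end with a case in which the criterion can be computed exactly. Let $X=(0,\infty)$, let $\mu_I$ have density $\pi^{-1/2}e^{-x^2/4}$, and let $f(x)=\exp(-x^{-2})$, which approaches its supremum as $x\to\infty$. Then $Z(\beta)=e^{-\sqrt\beta}$. In the coordinate $x$,

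$$w=e^{x^2/4},\qquad S(dx)=\pi^{-1/2}dx,\qquad\ell=2x^3\quad(x\ge2).$$

Since $dy/dx=2x^{-3}$, each sloping side of a shell has width asymptotic to $h/4$ in $x$. A shell is a mixture of indicators of intervals, and it approximates such an indicator as $h\downarrow0$. For bounded $g$, Theorem 4 therefore says that $E_{\nu_t}[g]\to L$ if and only if

$$\frac1r\int_a^{a+r}g(x)\,dx\to L\quad\text{as }a\to\infty,\qquad\text{for every }r>0.$$

Take $g(x)=\sin(x^p)$ with $p>0$. The annealed means converge exactly when $p>1$, whereas Evans' continuity condition fails for every $p$. Moreover, given $x\ge a$, the excess $x-a$ has mean $O(1/a)$. For $p<2$ the mean of $g$ conditioned on $\{f\ge f(a)\}$ is thus $\sin(a^p)+o(1)$. So for $1<p<2$ the annealing limit exists, although conditioning on level sets and conditioning on upper level sets both fail to produce a limit.
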